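# Hamiltonian Monte Carlo with boundary reflections: a bounded gradient does not bound the mixing time in dimension three and above

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider exact Hamiltonian Monte Carlo (HMC) with reflections in a convex polytope of $\mathbb R^n$, with Gaussian momenta and a travel time uniform in $[0,1]$. We ask how many derivatives of a smooth potential must be controlled in order to bound the total variation mixing time from the worst starting point. The answer is $\min(n-1,2)$, and rests on three results. First, for $n\ge3$, potentials with an arbitrarily small gradient can confine the walk, with high probability, to a set of arbitrarily small volume for any prescribed number of steps. Second, in the plane, a gradient bound alone yields a minorisation in two steps. Third, still in the plane, no modulus of continuity $\mu$ with $\mu(t)/t\to\infty$ as $t\to0$ can replace the gradient bound.

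**Key-words:** HMC, polytope, billiard walk, uniform ergodicity, lower bound, adiabatic invariant

# 1 Introduction

## 1.1 Convergence from any starting point: which constants matter?

**Sampling in bounded domains.** A convergence bound for a random walk is useful when its constants depend on quantities one can estimate. For a target $\pi\propto e^{-U}$ on a convex body, hit-and-run asks for very little. Its kernel dominates $e^{-2\|U\|_\infty}$ times the kernel for the uniform target, which satisfies a global minorisation [2]. Its mixing time is therefore bounded in terms of the body and $\|U\|_\infty$.

**HMC with reflections.** Chevallier, Pion and Cazals [1] analyse a walk which follows Hamiltonian trajectories and reflects them on the boundary of a domain $Q$. Their Theorem 4 states that if $Q$ is convex and $\nabla U$ is bounded, then the whole of $Q$ is a small set, so that the walk is uniformly ergodic. The underlying idea is that a bounded force hardly bends a fast trajectory.

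The potential in [1] is smooth up to the boundary, and the constant obtained involves derivatives of the flow, hence higher derivatives of $U$. The natural improvement would be a constant depending only on the stated hypotheses, namely $Q$ and $\|\nabla U\|_\infty$. We determine when such a constant exists.

**Regularity of the potential.** Other analyses of HMC also use second derivatives. The irreducibility results of Durmus, Moulines and Saksman [3] and the couplings of Bou-Rabee, Eberle and Zimmer [4] assume a Lipschitz gradient. The relaxation bounds with reflections of Eberle and Lörler [5] assume a lower bound on the Hessian. On the negative side, Plecháč and Simpson [6] study the degradation of gradient based samplers on rough landscapes, and expect it for HMC because large gradients constrain the integrator. In our main example the gradient is small and the integration is exact. We are not aware of an earlier obstruction in this regime.

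**Constrained motion.** A stiff potential well forces a particle to follow the geodesics of a submanifold. This goes back to Rubin and Ungar [7], and the role of adiabatic invariants in this limit is developed in [8, 9]. We use the same mechanism, with two additional requirements: the wells must capture almost all of a continuum of trajectories, and the force must remain small everywhere.

**Remark 1.** *We write $|A|$ for the Lebesgue measure of a set, and $N_\rho(A)$ for its closed $\rho$-neighbourhood. The norm $\|U\|_{C^j}$ is the largest supremum norm on $Q$ of the derivatives of $U$ of order at most $j$.*

## 1.2 Contributions

Fix a bounded convex polytope $Q\subset\mathbb R^n$, an integer $j\ge0$ and a real $G>0$. Let $T(U)$ be the worst-start mixing time of the walk of [1], recalled in section 2.1. We prove that, over smooth potentials,
$$
\sup\{T(U):\|U\|_{C^j}\le G\}<\infty
\quad\Longleftrightarrow\quad j\ge\min(n-1,2). \tag{1}
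$$

1. Section 2 gives the upper bounds. The new case is the plane, where trajectories issued from any two points have a good chance of crossing (Theorem 1).

2. Section 3 shows that a small force can steer trajectories along the leaves of a slightly curved foliation, however strongly these leaves converge (Theorem 3).

3. Section 4 contains the main result (Theorem 4). For $n\ge3$, a small force can gather most trajectories issued from finitely many segments into arbitrarily thin neighbourhoods of finitely many new segments. Iterating delays mixing for as long as one wishes.

4. Section 5 shows that the gradient hypothesis is optimal in the plane (Theorem 5).

These results are consistent with Theorem 4 of [1], since each of our examples is uniformly ergodic. They show that for $n\ge3$ its constants cannot be made to depend on $Q$ and the gradient bound alone, whatever the number of steps used in the minorisation.

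# 2 Hamiltonian Monte Carlo with reflections: upper bounds

## 2.1 The random walk

Throughout, $Q$ is the interior of a bounded convex polytope. It has diameter $D$ and contains an open ball of radius $r_0$. The potential $U$ is smooth on $\mathbb R^n$, and $\pi_U\propto e^{-U}1_Q$.

Trajectories solve $\dot q=p$, $\dot p=-\nabla U(q)$, with specular reflections on $\partial Q$. A *flight* is a trajectory restricted to an interval $[0,L]$. It is *regular* if it ends in $Q$ and has finitely many reflections, all transversal and in the relative interiors of facets. Regularity is an open condition on $(q,p,L)$, and regular flights depend continuously on these data.

**Algorithm.** Fix a cap $M\in\mathbb N\cup\{\infty\}$. One step from $q\in Q$ is as follows.

1. Draw independently $L\sim\mathrm{unif}(0,1)$ and $p\sim\mathcal N(0,I_n)$.
2. If the flight of duration $L$ from $(q,p)$ is regular and has at most $M$ reflections, move to its endpoint. Otherwise stay at $q$.

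All our theorems hold for every $M$. The kernel $P_U$ of this walk preserves $\pi_U$ by [1, Theorem 2], the case $M=\infty$ following by a limit. We set
$$
T(U)=\min\Big\{k:\ \sup_{q\in Q}\|P_U^k(q,\cdot)-\pi_U\|_{TV}\le 1/4\Big\}.
$$
Recall Doeblin's bound [10]: if $P_U^{n_0}(q,\cdot)\ge\epsilon\nu$ for all $q\in Q$ and some probability measure $\nu$, then
$$
\|P_U^k(q,\cdot)-\pi_U\|_{TV}\le(1-\epsilon)^{\lfloor k/n_0\rfloor}. \tag{2}
$$

## 2.2 Convergence results

**Theorem 1.** *Let $n=2$ and $|\nabla U|\le G$ on $Q$. There is $c=c(Q,G)>0$ such that $P_U^2(x,A)\ge c|A|$ for all $x\in Q$ and all measurable $A\subset Q$.*

*Proof.* We first show that flights from two distinct points $x,y\in Q$ often cross.

Let $\lambda=|x-y|/D$. The homothety of centre $x$ and ratio $\lambda$ provides a ball of radius $\lambda r_0$ in $Q$, within distance $\lambda D$ of $x$. This ball contains a ball $B(a,\lambda r_0/2)$ whose centre is at distance at least $\lambda r_0/2$ from the line $xy$. The vectors $u=(a-x)/\lambda$ and $v=(a-y)/\lambda$ satisfy
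$$
|u|,|v|\le2D,\qquad |\det(u,v)|\ge Dr_0/2. \tag{3}
$$

Put $s_0=r_0/(8D)$. Choose $\theta\in(0,r_0/12)$ small in terms of $Q$, and $\tau\in(0,1/2)$ with $2G\tau^2\le\theta$. Consider momenta such that
$$
|\tau p-u|\le\theta,\qquad|\tau\tilde p-v|\le\theta. \tag{4}
$$
By Lemma 1 below, the trajectories from $(x,p)$ and $(y,\tilde p)$ have no reflection up to time $\lambda\tau(1+s_0)<1$. For $|s|\le s_0$, their positions at time $\lambda\tau(1+s)$ are
$$
a+\lambda(su+e(s))\quad\text{and}\quad a+\lambda(sv+\tilde e(s)),\qquad |e|,|\tilde e|\le3\theta.
$$
By (3) and Brouwer's theorem, the equation $su-\tilde sv=\tilde e(\tilde s)-e(s)$ has a solution in $[-s_0,s_0]^2$ when $\theta$ is small. So the two curves meet. Their speeds are less than some $R=R(Q,G)$.

Now fix $x$ and $p$ with $|p|<R$. Let $q_s$ be the corresponding trajectory and $\Phi_t$ the Hamiltonian flow. Define
$$
\Psi_p(s,p',t)=\Phi_t(q_s,p')\in\mathbb R^4
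$$
on the open set where $0<s,t<1$, $|p'|<R$, and neither flight touches $\partial Q$. Since $\Phi_t$ preserves volume and its own vector field,
$$
|\det D\Psi_p|=|\det(\dot q_s,p')|\le R(R+G).
$$
Under (4), time reversal of the flight from $y$ shows that $(y,-\tilde p)$ is in the image of $\Psi_p$. The Gaussian density is bounded below on $B(0,R)$, so Lemma 2 and Fubini's theorem give
$$
P_U^2(x,A)\ge c_1\int_{|p|<R}\big|\operatorname{im}\Psi_p\cap(A\times\mathbb R^2)\big|\,dp
\ge c_1\,|B(0,\theta/\tau)|^2\,|A|,
$$
with $c_1=c_1(Q,G)>0$. □

The remaining upper bounds in (1) are simpler. Part (ii) below is the argument of [1], arranged so that only two derivatives appear. A similar use of topological covering is made in [3].

**Theorem 2.** *Assume either (i) $n=1$ and $\|U\|_{C^0}\le G$, or (ii) $\|U\|_{C^2}\le G$. Then $P_U(x,\cdot)\ge\epsilon\nu$ for all $x\in Q$, where $\epsilon>0$ and the probability measure $\nu$ depend only on $Q$ and $G$.*

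*Proof.* (i) Take $p$ of either sign with $D^2+4G\le p^2\le D^2+4G+1$. By conservation of energy, the speed stays between $D$ and $R=(D^2+8G+1)^{1/2}$. The trajectory reaches the boundary within time one. On the way it spends a time at least $|A|/R$ in any set $A$ lying on its side of $x$. Hence $P_U(x,A)\ge c|A|$.

(ii) Let $B(a,r_0)\subset Q$ and choose $\tau\le1$ with $G\tau^2\le r_0/4$. For $t\in[\tau/2,\tau]$ and $|x+tp-a|\le r_0/2$, Lemma 1 excludes reflections and gives $|q_t-x-tp|\le r_0/8$. By Brouwer's theorem, the map $p\mapsto q_t$ covers $B(a,r_0/4)$. Its derivative is bounded in terms of $G$ by Gronwall's inequality. Lemma 2, integrated over $t$, yields $P_U(x,A)\ge c|A\cap B(a,r_0/4)|$. □

### 2.2.1 Lemmas used in the proofs

**Lemma 1** (compare [1, Lemma 3])**.** *Let $|\nabla U|\le G$ on $Q$ and $x\in Q$. Suppose that the closed ball of centre $x+tp$ and radius $Gt^2/2$ lies in $Q$. Then the trajectory from $(x,p)$ stays in $Q$ on $[0,t]$, and $|q_s-x-sp|\le Gs^2/2$ there.*

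*Proof.* The inequality holds up to the first contact with $\partial Q$. For $s\le t$ it places $q_s$ in the convex hull of $x$ and the ball, which is contained in $Q$. □

**Lemma 2.** *If $\Psi$ is a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ with $|\det D\Psi|\le J$, then $J\,|\Psi^{-1}(B)|\ge|B\cap\operatorname{im}\Psi|$ for every Borel set $B$.*

*Proof.* Apply the area formula to $\Psi^{-1}(B)$. □

# 3 Steering trajectories with a bounded force

## 3.1 Channels

**Definition 1** (channel)**.** *A channel consists of an open set $O\subset\mathbb R^n$, a smooth submersion $\xi:O\to\mathbb R^c$ whose level sets are called leaves, a smooth function $s:O\to\mathbb R$, and a compact set $Z$ of entry states. We require that:*

1. *The leaves have zero second fundamental form in $\{s<s_0\}$, for some $s_0>0$.*
2. *For each $(q,p)\in Z$, one has $s(q)=0$ and $p$ is tangent to the leaf through $q$.*
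3. *The geodesic of the leaf issued from each entry state reaches $\{s=1\}$ inside $O$, with $\dot s>0$ along the way.*

Convergence of trajectories will mean uniform convergence of positions and velocities. For stopped trajectories it includes convergence of the stopping times.

## 3.2 Guiding result

The force in the next theorem depends on the curvature of the leaves, but not on how close they come to one another.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Consider a channel whose geodesics issued from $Z$ have acceleration less than $a$, and a finite measure $m$ on $Z$. There are potentials $U_j\in C_c^\infty(O\cap\{0<s<1\})$ with*
$$
\|\nabla U_j\|_\infty\le C_0a,\qquad\|U_j\|_\infty\to0,
$$
*whose trajectories from $Z$, stopped at $s=1$, converge in $m$-measure to these geodesics.*

*Proof.* We place harmonic wells around a fine grid of leaves. Their stiffness is raised in the flat part of the channel, which brings each particle close to the bottom of its well before the leaves bend.

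Let $g=D\xi\,D\xi^T$, let $\Pi(q)$ be the orthogonal projection on $\ker D\xi(q)$, and put
$$
N(q,p)=D^2\xi(q)(\Pi p,\Pi p)\in\mathbb R^c.
$$
A geodesic of a leaf has acceleration $-D\xi^Tg^{-1}N$. Thus $N^Tg^{-1}N<a^2$ along our compact family of geodesics, and $N=0$ where $s<s_0$.

We choose small parameters $\varepsilon$, then $h<s_0$ and $\theta$, and finally let $w\to0$. Constants $C$ may depend on the channel, $a$ and $\varepsilon$, but on no other parameter. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $w\to0$ with the other parameters fixed. Set
$$
\delta=\theta w,\qquad\Omega=a/\sqrt\delta .
$$

**The potential.** Tile $\mathbb R^c$ by cubes of side $w$, and let $\zeta(q)$ be $\xi(q)$ minus the centre of its cube. By averaging over translations of the grid, we can arrange that
$$
|\zeta|_\infty\le(1/2-3\varepsilon)w \tag{5}
$$
for all entry states outside a set of measure $6c\varepsilon\,m(Z)$. We consider only states satisfying (5), and all estimates are uniform over them.

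Fix three smooth functions:

- $V\in C_c^\infty(\mathbb R)$, with $V(u)=u/2$ on $[0,1]$;
- $\chi:\mathbb R^c\to[0,1]$, supported in $(-1/2,1/2)^c$ and equal to $1$ where $|\cdot|_\infty\le1/2-\varepsilon$;
- a nondecreasing $b(s)$, equal to $0$ for $s\le h/2$ and to $1$ for $s\ge h$.

Let $\psi$ be the product of two cutoffs with values in $[0,1]$. The first is fixed, compactly supported in $O$, and equal to $1$ near the geodesics. The second is a function of $s$ which drops from $1$ to $0$ between $1-2\sqrt w$ and $1-\sqrt w$, with derivative $O(w^{-1/2})$. Define
$$
U=\delta\,\psi\,\chi(\zeta/w)\,V(u),\qquad u=\frac{\Omega^2b^2}{\delta}\,\zeta^Tg^{-1}\zeta .
$$
This is smooth, since $\chi(\zeta/w)$ vanishes near the boundaries of the cubes.

Differentiating $\zeta$ inside $u$ contributes to $\nabla U$ a vector of norm at most $2a\sqrt u\,|V'(u)|$. Differentiating $\chi$ contributes at most $C\theta$, and the other terms are $o(1)$. For $\theta$ and $w$ small we get $\|\nabla U\|_\infty\le C_0a$, with
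$$
C_0=1+\sup_{u\ge0}2\sqrt u\,|V'(u)|.
$$
Moreover $\|U\|_\infty=O(w)$.

**Motion inside a well.** Call a trajectory *captive* as long as $\psi=1$, $u\le1$ and $|\zeta|_\infty\le(1/2-\varepsilon)w$. There $U=\frac12\Omega^2b^2\zeta^Tg^{-1}\zeta$, so that
$$
\nabla U=\Omega^2b^2D\xi^Tg^{-1}\zeta+O(\Omega^2bw^2),\qquad \Pi\nabla U=O(w). \tag{6}
$$
Speeds are bounded by conservation of energy, and $p-\Pi p=D\xi^Tg^{-1}\dot\zeta$. From $\ddot\zeta=-D\xi\nabla U+D^2\xi(p,p)$ we obtain
$$
\big|\ddot\zeta+\Omega^2b^2\zeta-N\big|\le C|\dot\zeta|+O(\Omega^2bw^2). \tag{7}
$$

While it is captive, a trajectory is $o(1)$-close to its geodesic, in position and velocity. Indeed accelerations are bounded, so any sequence of captive arcs with $w\to0$ has a $C^1$ convergent subsequence. The limit lies in a leaf, and by (6) its acceleration is normal to this leaf. It is therefore the geodesic with the limiting entry state.

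In particular $\dot s\ge1/C$, and the fixed cutoff is never reached. It remains to show that the conditions on $u$ and $\zeta$ persist until $s=1-2\sqrt w$.

**Capture: $0\le s\le h$.** This phase lasts at most $Ch$, and $N=0$. The frequency $\omega=(1+\Omega^2b^2)^{1/2}$ is nondecreasing in time. Since $\Omega w^2=o(w)$, (7) reads
$$
\ddot\zeta=-\omega^2\zeta+r,\qquad|r|\le C(|\zeta|+|\dot\zeta|)+o(w)\,\omega .
$$
Introduce the squared amplitudes $S_i=\zeta_i^2+\dot\zeta_i^2/\omega^2$ and $S=\sum_iS_i$. As in Sonin's classical monotonicity argument,
$$
\dot S_i=\frac{2\dot\zeta_ir_i}{\omega^2}-\frac{2\dot\omega\dot\zeta_i^2}{\omega^3}\le CS+o(w^2).
$$
Initially $\dot\zeta=0$. Gronwall's inequality and (5) give $S\le Cw^2$ and, for $h$ small,
$$
S_i\le\big((1/2-3\varepsilon)^2+Ch+o(1)\big)w^2\le(1/2-2\varepsilon)^2w^2 .
$$
So the condition on $\zeta$ persists. We claim that, throughout this phase,
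$$
\omega^2S=|\dot\zeta|^2+\omega^2|\zeta|^2=o(w). \tag{8}
$$

Fix $\beta\in(0,1)$. While $b\le\beta$, we have $\omega S\le C(1+\beta\Omega)w^2$. Afterwards $\omega\ge\beta\Omega$. As the force is bounded, $\dot\omega$ and $\ddot\omega$ are then $O(\Omega)$, so $f=\dot\omega/\omega^2$ and $\dot f$ are $O(1/\Omega)$. The corrected action
$$
I=\omega S+f\,\zeta\cdot\dot\zeta=(1+o(1))\,\omega S
$$
satisfies
$$
\dot I=\dot f\,\zeta\cdot\dot\zeta+r\cdot(2\dot\zeta/\omega+f\zeta)\le CI+o(\Omega w^2).
$$
Hence $\omega^2S\le(C\beta+o(1))\Omega^2w^2$ in the whole phase. Since $\Omega^2w^2=a^2w/\theta$ and $\beta$ is arbitrary, (8) follows. Thus $u\le C\omega^2S/\delta=o(1)$, and the trajectory is still captive at $s=h$.

**Transport: $h\le s\le1-2\sqrt w$.** Now $b=1$. Let $N_1(q,p)=\partial_qN(q,p)\,p$. Because $N$ depends on $p$ only through $\Pi p$, (6) gives $\dot N=N_1+O(w)$. Also $\dot N_1=O(1)$, since the force is bounded. Put
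$$
y=\zeta-N/\Omega^2,\qquad v=\dot\zeta-N_1/\Omega^2 .
$$
By (7) and $\Omega^{-2}=O(w)$,
$$
\dot y=v+O(w/\Omega^2),\qquad\dot v=-\Omega^2y+O(|v|+w).
$$
Therefore $E=|v|^2+\Omega^2|y|^2$ satisfies $\dot E=O(E+w^2)$. At $s=h$ we have $N=N_1=0$, so $E=o(w)$ by (8). This estimate persists by Gronwall's inequality, and gives $y=o(w)$. Consequently
$$
\zeta=\frac{\theta w}{a^2}N+o(w),\qquad u=\frac{N^Tg^{-1}N}{a^2}+o(1)<1 .
$$
For $\theta$ small, $|\zeta|_\infty\le w/4$. The trajectory thus remains captive.

**Release.** The last layer $1-2\sqrt w\le s\le1$ is crossed in time $O(\sqrt w)$ under a bounded force, which changes the state by $o(1)$. Letting $\varepsilon\to0$ along a diagonal sequence completes the proof. □

# 4 Application: slow mixing in dimension $n\ge3$

## 4.1 Lower bound

**Theorem 4.** *Let $n\ge3$, $q_0\in Q$, $k\ge1$ and $\eta,\varepsilon>0$. There is $U\in C_c^\infty(Q)$ with $\|\nabla U\|_\infty\le\eta$ such that*
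$$
\|P_U^k(q_0,\cdot)-\pi_U\|_{TV}\ge1-\varepsilon .
$$

Let us describe the construction for $n=3$. The rays issued from a segment form a three-parameter family, and lie in the half-planes bounded by its line. A first channel presses neighbouring half-planes onto a single sheet, which leaves two parameters. Rays of many directions still pass through each point of this sheet, and a potential exerts the same force on all of them.

We therefore twist the sheet slightly before releasing the rays. They then spread into space, with only one direction through each point. A second channel can now press them onto finitely many lines. The next step of the walk starts near these lines, and the construction can be repeated.

To keep track of the successive steps, take $U\in C_c^\infty(Q)$, a compact set $F\subset\overline Q$ and an open set $S\subset Q$. For the walk with $M=\infty$ started at $q$, let $h_k(q;U,F,S)$ be the probability that

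- its first $k$ flights are regular and avoid $F$, and
- its first $k+1$ states, including $q$, lie in $S\setminus F$.

These are open conditions on $q$, the momenta and the travel times. By Fatou's lemma, $h_k$ is lower semicontinuous in $q$. For the free walk we write $h_k^0(q;F)=h_k(q;0,F,Q)$.

*Proof of Theorem 4.* Apply Lemma 5 below with $\Sigma$ a segment through $q_0$, $\sigma=\delta_{q_0}$, $F=\emptyset$, and a tolerance $\varepsilon'$. By Lemma 3, $h^0_k(q_0;\emptyset)=1$. We obtain $U$ and a set $S$ with $|S|\le\varepsilon'$, such that the uncapped kernel $P$ satisfies $P^i(q_0,Q\setminus S)\le\varepsilon'$ for $0\le i\le k$.

For any cap, $P_U(q,\cdot)\le P(q,\cdot)+\delta_q$. Expanding the $k$-th power gives $P_U^k(q_0,Q\setminus S)\le2^k\varepsilon'$. On the other hand $\pi_U(S)\le e^{\eta D}\varepsilon'/|Q|$. It suffices to take $\varepsilon'$ small. □

**Remark 2.** *These potentials also satisfy $\|U\|_\infty\le\eta D$. By (2), any minorisation $P_U^k(q,\cdot)\ge\epsilon\nu$ valid on all of $Q$ has $\epsilon\le\varepsilon$.*

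## 4.2 Lemmas used in the proof

**Lemma 3.** *Let $n\ge3$, $q\in Q$, and let $\Sigma$ be a finite union of segments. For almost every $p$, the billiard trajectory from $(q,p)$ is defined for all times, has only transversal reflections in the relative interiors of facets, and does not meet $\Sigma$ at any positive time.*

*Proof.* Unfold the trajectory into a straight ray. The segments of $\Sigma$ and the faces of codimension at least two have countably many images under reflections in the facets. Each image has dimension at most $n-2$, so almost every ray misses all of them at positive times.

Reflections cannot accumulate along such a ray. Otherwise they would converge to a point of a face of codimension at least two. All late reflections would fix this point, and the ray would hit one of its images. □

**Lemma 4** (collimation)**.** *Let $n\ge3$, let $\ell\subset\mathbb R^n$ be a line, and let $\sigma$ be a finite measure on $\ell$. Let $Z$ be a compact set of states $\alpha=(q,p)$ with $q\in\ell$ and $p$ not parallel to $\ell$. Denote by $X$ the set of their positions, and by $m$ the restriction of $\sigma\otimes\mathcal N(0,I_n)$ to $Z$.*

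*For all $\eta,\rho,t_0,\varepsilon>0$, there are a compact $Z'\subset Z$ with $m(Z\setminus Z')\le\varepsilon$, and a continuous family of $C^1$ paths $\Gamma_\alpha:[0,t_0]\to\mathbb R^n$, $\alpha\in Z'$, such that:*

1. *$\Gamma_\alpha$ is within $\varepsilon$ of $t\mapsto q+tp$ in $C^1$ norm.*
2. *Before time $t_0$, and before leaving $N_\rho(X)$, each path joins one of finitely many lines, which it then follows.*
3. *There are smooth potentials $U_j$, compactly supported in $N_\rho(X)\setminus\ell$, with $\|\nabla U_j\|_\infty\le\eta$, whose trajectories on $[0,t_0]$ converge to the $\Gamma_\alpha$ in $m$-measure on $Z'$.*

The lines in item 2 do not depend on $j$. This is what allows the beams to be made arbitrarily thin afterwards.

*Proof.* Choose $d>0$ so small that every ray $q+tp$ from $Z$ reaches distance $10d$ from $\ell$ before time $t_0/2$, and within distance $\rho/2$ of $q$.

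The *azimuth* of a vector is the direction of its component orthogonal to $\ell$. For Gaussian $p$ it is uniform on $S^{n-2}$. By Vitali's covering theorem, finitely many disjoint closed caps, as small as we wish, contain the azimuths of all momenta outside a set of $m$-measure $\varepsilon/2$. Enlarge them to disjoint open caps. These define disjoint open wedges around $\ell$, and we work in each wedge separately.

Use orthonormal coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, where $\ell$ is the $y$-axis and the $x$-axis points to the centre of the cap. Each ray lies in a half-plane $z=x\kappa$, with $|\kappa|$ small. Fix $a\in(0,\eta/C_0]$ so small that any path issued from one of these states with acceleration less than $a$

- satisfies item 1 and has $\dot x>0$ on $[0,t_0]$, and
- reaches $x=4d$ before time $t_0$, while staying in the interior of $N_\rho(X)$.

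By compactness of $Z$, one value of $a$ works for all caps of angular radius at most $\pi/4$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

**First channel: from half-planes to a twisted sheet.** Put $\varphi_1(x)=\varphi(x/d-1)$. For $\tau\in[0,1]$ and $\gamma>0$, consider the surfaces
$$
z=\big(1-(1-\tau)\varphi_1(x)\big)\,x\kappa+\gamma\,\varphi_1(x)\,(x-2d)\,y\,e_1,\qquad\kappa\in\mathbb R^{n-2}. \tag{9}
$$
Near $x=d$ they are the half-planes containing the rays. For $\tau>0$, (9) can be solved for $\kappa$. This defines a channel with $\xi=\kappa$ and $s=x/d-1$.

On the bounded region of interest, the second derivatives of (9) in $(x,y)$ are $O(|\kappa|+\gamma)$, *uniformly in $\tau\in[0,1]$*. Choose the caps small, and then $\gamma$ small. The geodesics continuing the rays from $x=d$ to $x=2d$ then have acceleration less than $a$, and stay in the open wedge. They depend continuously on $\tau\in[0,1]$.

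For $\tau=0$, all the surfaces coincide near $x=2d$ with the saddle $z=\gamma(x-2d)y\,e_1$. Its tangent plane at $(2d,y_1,0)$ is spanned by $(1,0,\gamma y_1e_1)$ and $(0,1,0)$. A geodesic arriving at this point is thus tangent to a line
$$
y=y_1+y_2(x-2d),\qquad z=\gamma y_1(x-2d)\,e_1, \tag{10}
$$
along which we continue it. For $\gamma$ small, this continuation stays in the wedge.

**Second channel: from the released rays to lines.** For $A=(y_1,y_2,z')\in\mathbb R\times\mathbb R\times\mathbb R^{n-3}$, define
$$
\mathcal L_x(A)=\big(y_1+y_2(x-2d),\ \gamma y_1(x-2d),\ z'\big)\in\mathbb R^{n-1}.
$$
The lines (10) are the graphs $x\mapsto\mathcal L_x(A)$ with $z'=0$. The linear map $\mathcal L_x$ has determinant $-\gamma(x-2d)^2$. Thanks to the twist, these graphs foliate the half-space $\{x>2d\}$ as $A$ ranges over $\mathbb R^{n-1}$.

Tile the parameter space by small cubes whose boundaries carry no mass under the law of $A$. Discard a further mass of at most $\varepsilon/2$ in total, so that the remaining parameters lie in compact subsets of finitely many open cubes. This defines $Z'$.

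Put $\varphi_2(x)=\varphi(x/d-3)$. For a cube of centre $A_0$ and $\tau'\in[0,1]$, consider the graphs
$$
x\mapsto\mathcal L_x\Big(A_0+\big(1-(1-\tau')\varphi_2(x)\big)(A-A_0)\Big),\qquad A\text{ in the open cube}. \tag{11}
$$
For $\tau'>0$ they define a channel with $\xi=A$ and $s=x/d-3$. Distinct cubes give disjoint channels, since the argument of $\mathcal L_x$ stays in its cube. The second derivatives of (11) tend to zero with the side of the cubes, uniformly in $\tau'$. For small cubes, motion at constant speed along these curves therefore has acceleration less than $a$, and stays in the wedge up to time $t_0$. For $\tau'=0$, all the curves of a cube coincide with the line of $A_0$ when $x\ge4d$.

**The paths and their approximation.** Let $\Gamma_\alpha$ follow, at constant speed, its ray up to $x=d$, the geodesic of (9) with $\tau=0$ up to $x=2d$, the line (10) up to $x=3d$, and then the curve (11) with $\tau'=0$. Items 1 and 2 hold.

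For item 3, prescribe a tolerance and proceed backwards. Fix $\tau'>0$ small. Apply Theorem 3 to the second channels, with the entry states of the paths $\Gamma_\alpha$, and fix smooth potentials achieving the tolerance. Their trajectories depend continuously on the entry state and the entry time.

Then take $\tau>0$ small and apply Theorem 3 to the first channel. The states and times at $x=3d$ can be made as close in measure as we wish to those of $\Gamma_\alpha$, so the tolerance is preserved up to an arbitrarily small error.

All channels may be restricted to their wedge and to the interior of $N_\rho(X)$. The potentials then have disjoint supports, and their sum has gradient at most $C_0a\le\eta$. □

**Lemma 5.** *Let $n\ge3$, $k\ge0$ and $\eta,\varepsilon>0$. Let $\Sigma\subset\overline Q$ be a finite union of closed segments, and let $F\subset\overline Q$ be compact. Let $\sigma$ be a measure of mass at most one on $\Sigma\cap Q$, giving no mass to points common to two distinct lines supporting $\Sigma$.*

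*Then there are $U\in C_c^\infty(Q\setminus(\Sigma\cup F))$ with $\|\nabla U\|_\infty\le\eta$, and an open set $S\subset Q$ with $|S|\le\varepsilon$, such that*
$$
\int h_k(q;U,F,S)\,d\sigma\ge\int h_k^0(q;F)\,d\sigma-\varepsilon .
$$

*Proof.* We use induction on $k$. For $k=0$, take $U=0$ and a thin neighbourhood $S$ of $\Sigma$ in $Q$. Let $k\ge1$, and write $H=\int h_k^0(q;F)\,d\sigma$. Below, $\mathbb E$ denotes integration of $(q,p,L)$ against $\sigma\otimes\mathcal N(0,I_n)\otimes\mathrm{unif}(0,1)$.

**Reserving room near $\Sigma$.** Starting points in $F$ contribute nothing to $H$. By Lemma 3, all the other states, up to a mass $\varepsilon$, lie in a compact set $Z$ of states $(q,p)$ such that:

- $q\in Q\setminus F$ lies on exactly one supporting line $\ell$, and $p$ is not parallel to $\ell$;
- the free flight $(q_t)_{0\le t\le1}$ is regular, and meets $\Sigma$ only at time zero.

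Split $Z$ into compact sets $Z_\ell$, with sets of positions $X_\ell$, and let $R=\max_Z|p|$. Choose $t_0\le\min(\varepsilon,1/2)$ so small that the sets $N_{2Rt_0}(X_\ell)$ are disjoint, lie in $Q\setminus F$, and meet no supporting line other than their own. For $\rho<Rt_0$ small, the free flights from $Z$ stay at distance more than $2\rho$ from $\Sigma$ during $[t_0,1]$. Put
$$
F'=F\cup\big(N_\rho(\Sigma)\cap\overline Q\big).
$$
For $q\in Q\setminus\Sigma$, Lemma 3 gives $h_{k-1}^0(q;F')\uparrow h_{k-1}^0(q;F)$ as $\rho\downarrow0$. By the Markov property and monotone convergence, we can fix $\rho$ such that
$$
\mathbb E\Big[1_Z\,1_{L>t_0}\,1_{q_{[0,L]}\cap F=\emptyset}\ h_{k-1}^0(q_L;F')\Big]\ge H-3\varepsilon. \tag{12}
$$

**Choosing the next segments.** Apply Lemma 4 to each $Z_\ell$ with a tolerance $\varepsilon_1$. Let $Z'$ be the union of the retained sets and $U_j$ the sum of the potentials, whose supports are disjoint. Continue each $\Gamma_\alpha$ on $[t_0,1]$ as a billiard trajectory.

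For $\varepsilon_1$ small, these continuations are regular, have a bounded number of reflections, and avoid $N_\rho(\Sigma)$. By item 2 of Lemma 4, all the paths are then contained in
$$
N_\rho(\Sigma)\cup\Sigma', \tag{13}
$$
where $\Sigma'\subset\overline Q$ is a finite union of closed segments.

Let $\sigma'$ be the law of $\Gamma_\alpha(L)$ restricted to the event that $\alpha\in Z'$, $L>t_0$ and $\Gamma_\alpha([0,L])$ avoids $F$. As $L$ is uniform and speeds are positive, $\sigma'$ has no atom and is carried by $\Sigma'\cap Q$. When $\varepsilon_1\to0$, the paths tend to the free flights. By (12), lower semicontinuity and Fatou's lemma, we can fix $\varepsilon_1$ such that
$$
\int h_{k-1}^0(q;F')\,d\sigma'\ge H-4\varepsilon .
$$

**Building the later steps.** The induction hypothesis for $(\Sigma',\sigma',F')$ provides $U'\in C_c^\infty(Q\setminus(\Sigma'\cup F'))$ with $\|\nabla U'\|_\infty\le\eta$, and an open set $S'$ with $|S'|\le\varepsilon$, such that
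$$
\int h_{k-1}(q;U',F',S')\,d\sigma'\ge H-5\varepsilon. \tag{14}
$$
Let $S$ be the union of $S'$ and an open neighbourhood of $\Sigma$ in $Q$ of volume at most $\varepsilon$.

**Building the first step.** Only now do we choose $j$. The support of $U_j$ lies in $F'$ and avoids $\Sigma\cup F\cup\partial Q$. Hence $U'+U_j$ has the required support and gradient bound.

The potential $U'$ vanishes on a neighbourhood of the set (13), and this neighbourhood does not depend on $j$. By item 3 of Lemma 4, along a subsequence, the flights of $U'+U_j$ from almost every $\alpha\in Z'$ are eventually regular and converge to $\Gamma_\alpha$, uniformly in position on $[0,1]$. Later flights which avoid $F'$ feel only $U'$. The Markov property, lower semicontinuity and Fatou's lemma give
$$
\liminf_j\int h_k(q;U'+U_j,F,S)\,d\sigma\ge\int h_{k-1}(q;U',F',S')\,d\sigma'
$$
along this subsequence. By (14), some $j$ achieves $H-6\varepsilon$, with $|S|\le2\varepsilon$. Since $\varepsilon$ is arbitrary, the induction is complete. □

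# 5 Plane: the gradient bound is optimal

Let $\mu:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\mu(t)/t\to\infty$ as $t\to0$. This covers all Hölder exponents below one, as well as the log-Lipschitz modulus. Put
$$
\|U\|_\mu=\|U\|_\infty+\sup_{x\ne y}\frac{|U(x)-U(y)|}{\mu(|x-y|)} .
$$
If the gradients of $U_j$ are uniformly bounded and $\|U_j\|_\infty\to0$, then $\|U_j\|_\mu\to0$. So Theorem 3 realises channels of *any* curvature with potentials which are small in this norm. We use this to coil the trajectories in nested spirals.

**Theorem 5.** *Let $n=2$, $B(q_0,\rho)\subset Q$, $k\ge0$ and $\varepsilon>0$. There is $U\in C_c^\infty(B(q_0,\rho))$ with $\|U\|_\mu\le\varepsilon$ such that, with probability at least $1-\varepsilon$, the first $k$ flights of the walk from $q_0$ stay in $B(q_0,\rho)$. In particular, $T(U)$ is unbounded over smooth potentials with $\|U\|_\mu\le\varepsilon$.*

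*Proof.* Take $q_0=0$ and argue by induction on $k$, for all $\rho$ and $\varepsilon$ at once. The case $k=0$ is trivial.

**The outer spiral.** Choose a compact set $K$ of momenta, of Gaussian measure at least $1-\varepsilon$, which avoids the closed positive horizontal half-axis. In polar coordinates, consider the leaves
$$
\vartheta=\xi+\Theta(r),\qquad0<\xi<2\pi,
$$
where $\Theta$ is smooth and vanishes for $r\le\rho/4$. Choose $\Theta$ so that the length of a leaf between $r=\rho/8$ and $r=\rho/2$ exceeds $2\max_K|p|$. These leaves form a channel between the two circles, for the rays issued from the origin with momenta in $K$.

By Theorem 3, there are a potential $U_{\rm out}$ supported in the annulus, with $\|U_{\rm out}\|_\mu\le\varepsilon$, and a compact $K'\subset K$ of Gaussian measure at least $1-2\varepsilon$, with the following property. During the times $(0,1]$, the trajectories from the origin with momenta in $K'$ stay in $B(0,\rho)$ and have $\dot r>0$.

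Trajectories are straight near the origin and depend continuously on their initial state. Hence there is $\rho'\in(0,\rho/8)$ such that any trajectory leaving $B(0,\rho')$, with momentum within $\rho'$ of $K'$, stays in $B(0,\rho)\setminus B(0,\rho')$ for one unit of time.

**The inner spirals.** By induction, choose $U_{\rm in}$ which confines $k-1$ flights to $B(0,\rho')$ with probability at least $1-\varepsilon$, and has $\|U_{\rm in}\|_\mu\le\min(\varepsilon,\rho'^2/2)$. Rotate it by a uniform random angle, and add $U_{\rm out}$.

Consider the event that the first exit from $B(0,\rho')$ occurs during flight $k$. Let $p$ be the initial momentum of this flight and $p'$ its momentum at the exit. By conservation of energy, $p'$ is within $\rho'$ of $\hat p=|p|\,p'/|p'|$.

Up to the exit, the walk feels only the rotated $U_{\rm in}$. The law of $\hat p$ restricted to our event is thus rotation invariant. Its radial marginal is dominated by that of $p$, so it is dominated by the Gaussian measure. An exit with $\hat p\notin K'$ therefore has probability at most $2\varepsilon$.

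The $k$ flights stay in $B(0,\rho)$ with probability at least $1-3\varepsilon$ on average over the rotation, hence for some fixed rotation. The total potential has norm at most $2\varepsilon$. As $\varepsilon$ is arbitrary, this completes the induction. The last assertion follows by taking $\rho$ small. □

Theorems 1 and 2, together with (2), give one direction of (1). Theorems 4 and 5 give the other.

# 6 Conclusion

A bounded force keeps Hamiltonian trajectories nearly straight, but convergence in total variation also requires that they spread out. Whether the first property is enough depends on the dimension.

First, in dimension at least three it is not. An arbitrarily small force can refocus the walk near finitely many segments, step after step. A worst-start mixing bound for HMC with reflections in a polytope must therefore use more than the size of the gradient, and a bound on the Hessian suffices.

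Second, in the plane, nearly straight trajectories cross, and preservation of phase space volume turns these crossings into a minorisation in two steps.

Third, this planar result fails if the Lipschitz bound is relaxed to any modulus $\mu$ with $\mu(t)/t\to\infty$.

Two questions remain. One is to locate the threshold between one and two derivatives when $n\ge3$, since we have no bound on any Hölder norm of the gradients in our examples. The other is quantitative: our construction gives no rate, and it would be useful to know how fast the mixing time can grow with $\|\nabla^2U\|_\infty$ when the gradient bound is fixed.
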